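\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\Tr}{Tr}

\title{Class Field Towers of Function Fields in Polynomial Time: Fast Explicit Codes Beyond the Gilbert-Varshamov Bound over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

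\begin{document}

\maketitle

\begin{abstract}
We show that Hilbert $\ell$-class field towers of function fields, with prescribed rational places split, can be constructed in deterministic polynomial time for every fixed finite field and every fixed prime $\ell$. We then apply the algorithm to codes. Over every fixed, sufficiently large field of odd order, and in particular every large prime field, we construct linear codes that are exponentially larger than the Gilbert-Varshamov bound at all relative distances in $[0.2,0.8]$ and all large lengths $n$. Any entry of the generator matrix can be computed in time $\exp((\log\log n)^{O(1)})$. A message can be encoded in time $n\exp((\log\log n)^{O(1)})$ with no preprocessing, and errors up to half the designed distance can be corrected in polynomial time. The fast encoder comes from the growth of ranks in Golod--Shafarevich groups, which lets us assemble the code from Walsh--Hadamard transforms and a curve of very small genus.
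\end{abstract}

\section{Introduction}

Let $\Fq$ be the field with $q$ elements. An $[n,k,d]_q$ \textit{code} is a $k$-dimensional subspace of $\Fq^n$ whose distinct vectors differ in at least $d$ positions. Its \textit{rate} is $k/n$ and its \textit{relative distance} is $d/n$. A \textit{generator matrix} is a matrix whose rows form a basis of the code, and to \textit{encode} a message in $\Fq^k$ is to multiply it by that matrix. The Gilbert-Varshamov (GV) bound \cite{gilbert,varshamov} provides codes of distance $d$ with at least
\[
\frac{q^n}{V(n,d-1)}\quad\text{words, where}\quad V(n,t)=\sum_{i=0}^t\binom ni(q-1)^i.
\]
Its proof is an exhaustive search. Improving the bound by an exponential factor is a basic problem, and so is reaching it with an efficient algorithm.

Waite and Aydin \cite{waite} treat a code as an independent set in a proximity graph, where the GV bound becomes Tur\'an's theorem. They prove that the Hamming proximity graph contains each fixed graph at least at the random exponential rate. They conclude that an exponential gain has to come from large-scale structure, and they single out alphabets of prime order. The classical source of such structure is a curve with many points.

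\begin{theorem}[Goppa; see {\cite[Chapter 2]{stichtenoth}}]
\label{thm: goppa}
A curve of genus $g$ over $\Fq$ with more than $n$ rational points yields an $[n,k,n-k+1-g]_q$ code for each $1\le k\le n-g$.
\end{theorem}

These codes beat the GV bound on an interval of distances once $g/n$ has a limit below $\log_q(2-1/q)$, which is about $1/\log_2q$. Tsfasman, Vl\u{a}du\c{t} and Zink \cite{tvz} found the first such curves, and explicit recursive towers supply them for all non-prime $q\ge49$ other than $125$ \cite{bbgs}. Over square fields a generator matrix can be found in time $n^{3+o(1)}$ \cite{shum}. The fastest encoder that we know of in the literature for codes above the GV bound is due to Narayanan and Weidner \cite{narayanan}. It works over square fields of order at least $19^2$ and has running time exponent $\omega/2<1.19$, where $\omega$ is the exponent of matrix multiplication.

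Over a prime field, one can beat the GV bound with nonlinear codes by changing the alphabet, provided that $q\ge46$ \cite{zinoviev}; see also \cite{liang}. Linear codes from Theorem \ref{thm: goppa} need curves over the prime field itself. The recursive towers of Bassa and Ritzenthaler \cite{bassa}, defined for $q>3$, are not known to have nearly enough points. Serre's class field towers \cite{serre} have $g/n=O(1/\log q)$, but they come from the Golod--Shafarevich inequality, which gives no equations. Each step up such a tower calls for torsion in a class group of exponential size.

This paper has two aims. The first is to make class field towers constructive. Let $K$ be a function field over $\Fq$, let $S$ be a nonempty set of rational places of $K$, and let $\ell$ be a prime. We write $K^{S,\ell}$ for the maximal unramified Galois pro-$\ell$ extension of $K$ in which every place of $S$ splits completely. This field is the union of the $(S,\ell)$-class field tower of $K$.

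\begin{theorem}
\label{thm: towers}
Fix a prime $\ell$. There is a deterministic algorithm that takes $K$, given by a plane equation of degree $\sigma$, together with $S$ and an integer $j\ge0$, and runs in time polynomial in $q$, $\sigma$ and $\ell^j$. It either reports correctly that $[K^{S,\ell}:K]<\ell^j$, or outputs plane equations for fields
\[
K=K_0\subset K_1\subset\dots\subset K_j\subseteq K^{S,\ell},\qquad [K_{i+1}:K_i]=\ell,
\]
with the inclusions and the places above $S$.
\end{theorem}

For every $q$, Serre's method gives $K$, $S$ and $\ell$ with $K^{S,\ell}/K$ infinite and $|S|\ge c\,g(K)\log q$, where $c>0$ is absolute \cite{serre,elkies}. Theorem \ref{thm: towers} therefore produces, over every fixed finite field and in time polynomial in $g$, curves of unbounded genus $g$ with at least $cg\log q$ rational points. This includes $\F_2$ and $\F_3$.

Our second aim is to use the algorithm to build codes above the GV bound in almost linear time. Note that $\e/4=0.679\ldots$.

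\begin{theorem}
\label{thm: codes}
Let $\gamma>\e/4$, and fix an odd prime power $q$ that is sufficiently large in terms of $\gamma$. There is a constant $C=C(q,\gamma)$ with the following property. For all sufficiently large $n$ and all $k\ge1$ with
\[
d^*:=n-k-\frac{\gamma n}{\log_2q}>0,
\]
there is an $[n,k,d^*]_q$ code with a distinguished generator matrix, and deterministic algorithms given $n$ and $k$ can
\begin{enumerate}
\item[(i)] compute any specified entry of the matrix in time $\exp((\log\log n)^C)$;
\item[(ii)] encode any message in time $n\exp((\log\log n)^C)$;
\item[(iii)] correct any pattern of fewer than $d^*/2$ errors in time $n^C$.
\end{enumerate}
\end{theorem}

The algorithms depend only on $q$ and $\gamma$, and the running times include the construction of the code.

\begin{corollary}
\label{cor: GV}
Let $q$ be a sufficiently large odd prime power, and let $0.2\le\delta\le0.8$. For all large $n$, with $d=\lceil\delta n\rceil$, there is a linear code over $\Fq$ of length $n$ and distance at least $d$ that has at least
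\[
2^{0.03n}\,\frac{q^n}{V(n,d-1)}
\]
words and satisfies (i)--(iii) of Theorem \ref{thm: codes} with $d^*\ge d$.
\end{corollary}

We know of no earlier polynomial-time construction of linear codes that even reaches the GV rate over a fixed prime field at a fixed $0<\delta<1-1/q$. The encoding time also improves on \cite{narayanan} over large square fields of odd order. We do not compute the threshold for $q$, which is very large. Remark \ref{rmk: example} shows that the same running times are available above the GV bound over $\F_{71^2}$, along an infinite sequence of lengths.

The proofs draw on several earlier ideas. Couveignes \cite{couveignes} and Bruin \cite{bruin} gave randomized algorithms for torsion in the class group of a curve whose zeta function is known. We obtain the zeta function from Lauder and Wan \cite{lauder}, and then work deterministically by saturating a lattice of units, detecting powers with residue characters as Adleman did \cite{adleman}. Our choice of split places refines Serre's construction by imposing Frobenius relations deep in the Zassenhaus filtration, in the manner of Hajir, Maire and Ramakrishna \cite{hmr}. The rank estimate behind the fast encoder is a version of Jaikin-Zapirain's bound on subgroup growth \cite[Appendix]{ershov}. Large abelian covers of smaller curves were used for list decoding by Guruswami and Xing \cite{guruswami}.

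Throughout, a function field $F/\Fq$ has one variable and full constant field $\Fq$. We write $g(F)$ for its genus, $v_P$ for the valuation at a place $P$, $\dv f$ for the divisor of $f$, and $\cL(D)$ for the Riemann--Roch space of $D$. The \textit{degree} of a function is the degree of its pole divisor. The places of an extension $F$ of $K$ that lie above $S$ form the set $S_F$. Standard facts on function fields can be found in \cite{stichtenoth}.

\section{Basic Results}

A \textit{presentation} of $F$ is an irreducible polynomial $\Phi\in\Fq[X,Y]$, separable in $Y$, such that $F=\Fq(x,y)$ and $\Phi(x,y)=0$. Its \textit{size} is its total degree. Elements of $F$ are written in the basis of powers of $y$ over $\Fq(x)$, with coefficients in lowest terms. Unless we say otherwise, a divisor $\sum n_PP$ is given in unary, so that its length is at least $\sum|n_P|\deg P$. In this section and the next, \textit{polynomial time} means deterministic time polynomial in $q$, the size of the presentation and the length of any other input. We use two known results.

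\begin{theorem}[See \cite{hess,diem,lenstra}]
\label{thm: toolkit}
In a presented function field $F$, the following can be done in polynomial time: field arithmetic; factoring a separable polynomial over $F$; listing the places above a given place of $\Fq(x)$; and computing uniformizers, valuations, residue classes, the divisor of a function, the genus and a basis of $\cL(D)$.
\end{theorem}

These algorithms use randomness only to factor polynomials over finite fields. Berlekamp's algorithm removes it, since we allow time polynomial in $q$.

\begin{theorem}[Lauder, Wan \cite{lauder}]
\label{thm: LW}
The zeta function of an affine plane curve $\Phi=0$ over $\F_{p^a}$, which may be singular, can be computed deterministically in time polynomial in $p$, $a$ and $\deg\Phi$.
\end{theorem}

\begin{remark}
\label{rmk: class number}
The class number $h$ of $F$ can be computed in polynomial time.
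\end{remark}

Indeed, the zeta functions of $F$ and of its affine model differ by finitely many factors $(1-T^i)^{\pm1}$, while the roots of the $L$-polynomial of $F$ have absolute value $q^{-1/2}$. We recover $L$ by removing the cyclotomic factors from the reduced numerator. Then $h=L(1)\le(1+\sqrt q)^{2g(F)}$.

A tower has an unbounded number of steps, so we cannot afford a polynomial increase in size at each one. The next lemma bounds sizes in terms of the field alone.

\begin{lemma}
\label{lem: size}
\begin{enumerate}
\item[(a)] The length of an element $w\in F$ is bounded by a fixed polynomial in $\deg w$, $\log q$ and the size of the presentation.
\item[(b)] Let $F'=F(\theta)$ be a separable extension with a rational place, given by the minimal polynomial of $\theta$. Put $\nu=[F':\Fq(x)]$. In polynomial time we can find a presentation $F'=\Fq(x,y')$ of size at most $2g(F')+2\nu$, and express $y$ and $\theta$ in it.
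\end{enumerate}
\end{lemma}
\begin{proof}
The trace to $\Fq(x)$ does not increase the degree of a function. The coordinates of $w$ solve a nonsingular linear system with matrix $(\Tr(y^{i+j}))$ and right side $(\Tr(wy^i))$. Cramer's rule gives (a).

For (b), at most $\binom\nu2$ values $\lambda\in\Fq[x]$ fail to make $y+\lambda\theta$ a generator of $F'$ over $\Fq(x)$. Trying values of small degree gives a provisional presentation. Use it to find a rational place $P$. Choose $m\equiv1\pmod\nu$ with $2g(F')<m\le2g(F')+\nu$, and take $y'\in\cL(mP)\setminus\cL((m-1)P)$. The degree $[F':\Fq(x,y')]$ divides both $\nu$ and $m$, so it equals $1$. The irreducible relation between $x$ and $y'$ has degree $m$ in $X$ and degree $\nu$ in $Y$. We find it, and the expressions for $y$ and $\theta$, by linear algebra over $\Fq(x)$.
\end{proof}

Let $g=g(F)$, and let $R$ be a finite set of places of $F$ whose degrees sum to $r$. Let $b$ be the least positive integer with $q^{b/2}\ge8g+4r$. We define the \textit{test set} $\cT(R)$ to consist of the places outside $R$ of degree at most $b+1$. These lie above places of $\Fq(x)$ of degree at most $b+1$, and $q^{b+1}\le q^2(1+8g+4r)^2$. Hence $\cT(R)$ can be listed in polynomial time.

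\begin{lemma}
\label{lem: test}
Let $F'/F$ be a cyclic extension of prime degree, tamely ramified and unramified outside $R$. (A constant field extension is allowed.) Then some place of $\cT(R)$ does not split completely in $F'$.
\end{lemma}
\begin{proof}
Put $m=[F':F]$. Suppose first that $F'$ is a constant field extension. Choose $b'\in\{b,b+1\}$ prime to $m$. By the Weil bound, the curve of $F$ has at least $q^{b'}+1-2gq^{b'/2}-r>0$ points over $\F_{q^{b'}}$ outside $R$. Each gives a place of degree dividing $b'$, and such a place does not split.

Otherwise $F'$ has constant field $\Fq$, and $2g(F')\le m(2g+r)$ by the Hurwitz formula. If all of $\cT(R)$ splits, counting points over $\F_{q^b}$ gives
\[
q^b+1+m(2g+r)q^{b/2}\ge m\bigl(q^b+1-2gq^{b/2}-r\bigr).
\]
Since $m\ge2$, this implies $q^b/2<(4g+2r)q^{b/2}$, contrary to the choice of $b$.
\end{proof}

\begin{corollary}
\label{cor: test}
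\begin{enumerate}
\item[(a)] The places of $\cT(\emptyset)$ generate the divisor class group of $F$.
\item[(b)] If $\ell\mid q-1$, then the space of linear relations in $F^*/F^{*\ell}$ among given $f_1,\dots,f_m\in F^*$ can be computed in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
If (a) fails, the places of $\cT(\emptyset)$ lie in a subgroup of prime index. By class field theory they all split in an unramified cyclic extension of prime degree, contradicting Lemma \ref{lem: test}.

For (b), let $R$ consist of the zeros and poles of the $f_i$, and let $f=\prod f_i^{a_i}$. Applying Lemma \ref{lem: test} to $F(f^{1/\ell})$ shows that $f\in F^{*\ell}$ if and only if $f(P)$ is an $\ell$-th power for every $P\in\cT(R)$. Each $P$ imposes one computable linear condition on $(a_i)\in\F_\ell^m$.
\end{proof}

\section{Constructing Class Field Towers}

Suppose that $\ell\mid q-1$ and that $S$ is a nonempty set of rational places of $F$. Let $\Sel(F,S)\subseteq F^*/F^{*\ell}$ consist of the classes of those $f$ whose divisor is divisible by $\ell$ and which are $\ell$-th powers in the completion at each place of $S$. By Kummer theory, its lines correspond to the unramified cyclic extensions of degree $\ell$ in which $S$ splits completely.

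\begin{proposition}
\label{prop: selmer}
A basis of $\Sel(F,S)$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $g=g(F)$ and $\Sigma=\cT(\emptyset)$, and fix $P_0\in S\subseteq\Sigma$. Let $\Lambda_0$ be the lattice of divisors of degree zero supported on $\Sigma$. It has rank $m=|\Sigma|-1$ and basis $P-(\deg P)P_0$, for $P\in\Sigma\setminus\{P_0\}$. We write its elements in this basis, in binary. Let $\Lambda\subseteq\Lambda_0$ be the sublattice of principal divisors.

A function with divisor $v\in\Lambda$ may have exponential degree, so we first replace it by a small one. Write $v=v_0+\ell w$ with $w\in\Lambda_0$ and with the coordinates of $v_0$ in $[0,\ell)$. Every divisor $D$ of degree zero is equivalent to $D^+-gP_0$ for an effective $D^+$ of degree $g$, which is obtained from any nonzero element of $\cL(D+gP_0)$. By doubling and adding, with this reduction after each operation, we find a divisor $W\sim w$ of that shape in polynomial time. The divisor $v_0+\ell W$ is principal and has polynomial length in unary. We can therefore compute $f_v$ with $\dv f_v=v_0+\ell W$. Since $w-W$ is principal,
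\begin{equation}
\label{eq: small}
\dv u=v\quad\text{implies}\quad u\in f_v\,\Fq^*\,F^{*\ell}.
\end{equation}

Now compute the class number $h$ by Remark \ref{rmk: class number}, and set $\Lambda'=h\Lambda_0\subseteq\Lambda$. Let $c$ generate $\Fq^*$. We repeat the following step. Take the Hermite basis $v_1,\dots,v_m$ of $\Lambda'$, whose entries are at most $h$. Use Corollary \ref{cor: test}(b) to look for a nontrivial relation
\[
c^{a_0}f_{v_1}^{a_1}\cdots f_{v_m}^{a_m}\in F^{*\ell},\qquad 0\le a_i<\ell.
\]
In such a relation some $a_i$ with $i\ge1$ is nonzero, because $c\notin F^{*\ell}$. By \eqref{eq: small}, the vector $\frac1\ell\sum_{i\ge1}a_iv_i$ then lies in $\Lambda\setminus\Lambda'$, and we adjoin it to $\Lambda'$. The index of $\Lambda'$ in $\Lambda_0$ starts at $h^m$, so after at most $m\log_2h$ enlargements no relation remains.

The group $\mathcal U$ of functions with divisor supported on $\Sigma$ is isomorphic to $\Fq^*\times\mathbb Z^m$. Its image in $F^*/F^{*\ell}$ thus has dimension at most $m+1$. By \eqref{eq: small}, this image contains the $m+1$ independent classes $c,f_{v_1},\dots,f_{v_m}$, so they form a basis of it.

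If $\dv f=\ell D$, then $D$ is equivalent to a divisor supported on $\Sigma$ by Corollary \ref{cor: test}(a), and so $f\in\mathcal UF^{*\ell}$. Hence $\Sel(F,S)$ lies in the space we have computed. It is cut out by the linear conditions
\[
\ell\mid v_P(f)\quad(P\in\Sigma),\qquad\bigl(f\pi_P^{-v_P(f)}\bigr)(P)\in\Fq^{*\ell}\quad(P\in S),
\]
where $\pi_P$ is a uniformizer. A basis of the solutions consists of products of $c,f_{v_1},\dots,f_{v_m}$ with exponents below $\ell$. These products have polynomial length by Lemma \ref{lem: size}(a).
\end{proof}

\begin{proposition}
\label{prop: step}
Fix any prime $\ell$. Given $F$ and a nonempty set $S$ of rational places, we can in polynomial time either find an unramified cyclic extension $F'/F$ of degree $\ell$ in which $S$ splits completely, or decide that none exists.
\end{proposition}
\begin{proof}
Let $p$ be the characteristic, and suppose first that $\ell\ne p$. Let $r<\ell$ be the order of $q$ modulo $\ell$. Put $E=F\F_{q^r}$, and let $\varphi\in\Gal(E/F)$ raise constants to the $q$-th power. By Kummer theory, $E(f^{1/\ell})$ is abelian over $F$ exactly when $\varphi(f)/f^q\in E^{*\ell}$. Since $r$ is prime to $\ell$, the map $F'\mapsto F'E$ matches the required extensions with the lines in $\Sel(E,S_E)$ that satisfy this condition. Proposition \ref{prop: selmer} and Corollary \ref{cor: test}(b) either find a nontrivial such $f$ or show that there is none.

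Given $f$, let $\theta^\ell=f$, and find $w\in E$ with $w^\ell=\varphi(f)/f^q$ by factoring. Extend $\varphi$ to $E(\theta)$ by $\theta\mapsto\theta^qw$. The group $\Gal(E(\theta)/F)$ is cyclic of order $r\ell$, and $\varphi^\ell$ generates its subgroup of order $r$. Thus $F'$ is the fixed field of $\varphi^\ell$, which we compute by linear algebra over $F$. Any element of $F'\setminus F$ generates it.

Now suppose that $\ell=p$. Put $\wp(z)=z^p-z$ and $g=g(F)$, and fix $P_0\in S$. A cyclic extension of degree $p$ is given by $\wp(\theta)=f$, where $f$ matters only modulo $\wp(F)$. If the extension is unramified, strong approximation lets us remove all poles of $f$ other than $P_0$. The pole order at $P_0$ is then a multiple $pm$ of $p$. If $m>2g$, we lower it by subtracting $\wp(z)$ for a suitable $z\in\cL(mP_0)$. It therefore suffices to search in $\cL(2gpP_0)$.

For $f$ in this space, a place $P\in S$ splits if and only if $f\in\wp(\Fq((\pi_P)))$. This image contains $\pi_P\Fq[[\pi_P]]$, so the condition is an $\F_p$-linear one on the coefficients of $\pi_P^i$ for $-2gp\le i\le0$. When it holds at $P_0$, the extension is unramified everywhere. Finally, $f\in\wp(F)$ if and only if $f\in\wp(\cL(2gP_0))$. Linear algebra over $\F_p$ completes the search.
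\end{proof}

\begin{remark}
\label{rmk: closed}
Let $F$ be a finite extension of $K$ inside $K^{S,\ell}$. Every unramified cyclic extension $F'/F$ of degree $\ell$ in which $S_F$ splits completely lies in $K^{S,\ell}$.
\end{remark}

To see this, let $\tilde F$ be the Galois closure of $F/K$. Each conjugate of $F'$ generates a cyclic extension of $\tilde F$ of degree $1$ or $\ell$. The Galois closure of $F'/K$ is therefore an unramified $\ell$-extension in which $S$ splits completely.

\begin{proof}[Proof of Theorem \ref{thm: towers}]
Given $K_i$, apply Proposition \ref{prop: step} to $K_i$ and $S_{K_i}$. If no extension exists, then $K_i=K^{S,\ell}$, because a nontrivial pro-$\ell$ group has a quotient of order $\ell$. Otherwise we obtain $K_{i+1}$, which lies in $K^{S,\ell}$ by Remark \ref{rmk: closed}. Present it by Lemma \ref{lem: size}(b), and rewrite the generators of $K$ and $K_i$ in the new presentation. To find $S_{K_{i+1}}$, take for each $P\in S$ a function in $K$ whose only pole is $P$, and compute its poles in $K_{i+1}$.

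We have $g(K_i)-1=\ell^i(g(K)-1)$ and $[K_i:\Fq(x)]=\ell^i[K:\Fq(x)]$. By Lemma \ref{lem: size}, one fixed polynomial in $q$, $\sigma$ and $\ell^j$ bounds the length of the input to every round. There are at most $j$ rounds.
\end{proof}

\section{Rank Growth in Golod--Shafarevich Groups}

From now on $q$ is odd and $\ell=2$. In this section we show that certain towers contain small fields with very large multiquadratic extensions.

For a finitely generated pro-$2$ group $\cG$, let $\rk\cG=\dim H_1(\cG,\F_2)$ be its minimal number of generators. The \textit{lower $2$-central series} is defined by $\cG_1=\cG$ and $\cG_{j+1}=\cG_j^2[\cG_j,\cG]$. If a set $X$ normally generates $\cG_j$, then the squares of its elements and their commutators with the generators of $\cG$ normally generate $\cG_{j+1}$. Also $\dim\cG_j/\cG_{j+1}\le|X|$. Hence
\begin{equation}
\label{eq: index}
\log_2[\cG:\cG_j]\le(1+\rk\cG)^j.
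\end{equation}

The \textit{Zassenhaus subgroup} $Z_j(\cG)$ consists of the $w$ with $w-1\in I^j$, where $I$ is the augmentation ideal of $\F_2[[\cG]]$. We use the following standard facts \cite{ddms,koch}. The subgroup $Z_j(\cG)$ is open and normal, it contains $\cG_j$, and $Z_2(\cG)=\cG_2$. A surjection of groups maps $Z_j$ onto $Z_j$. Finally, Jennings' formula states that
\begin{equation}
\label{eq: jennings}
\sum_{i\ge0}z^i\dim I^i/I^{i+1}=\prod_{i\ge1}(1+z^i)^{\dim Z_i/Z_{i+1}}.
\end{equation}

Let $\Delta$ be the free pro-$2$ group on $\tau_1,\dots,\tau_t$. Let $\cH$ be its quotient by relators $w_1,\dots,w_m$, where $w_\nu\in Z_{c_\nu}(\Delta)$ and $c_\nu\ge1$. Put
\[
\psi(z)=tz-1-\sum_{\nu=1}^mz^{c_\nu}.
\]
We call $\cH$ a \textit{Golod--Shafarevich group} if it has such a presentation with $\psi(z)>0$ for some $z\in(0,1)$. For an open subgroup $U$ of $\cH$, let $\cM=\F_2[U\backslash\cH]$ and set
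\[
H_U(z)=\sum_{i\ge0}z^i\dim\cM I^i/\cM I^{i+1},
\]
where $I$ is now the augmentation ideal of $\F_2[[\Delta]]$. The next lemma applies the usual proof of the Golod--Shafarevich inequality to the module $\cM$.

\begin{lemma}
\label{lem: GS}
For every open subgroup $U$ of $\cH$ and every $z\in(0,1)$,
\[
\rk U\ge1+\psi(z)H_U(z).
\]
In particular, if $\cH$ is finite, then $\psi<0$ on $(0,1)$.
\end{lemma}
\begin{proof}
Write $w_\nu-1=\sum_iw_{\nu i}(\tau_i-1)$ with $w_{\nu i}\in I^{c_\nu-1}$. By Shapiro's lemma, $H_1(U,\F_2)=H_1(\cH,\cM)$. This is the middle homology of the complex of the presentation,
\[
\cM^m\xrightarrow{\ \partial_2\ }\cM^t\xrightarrow{\ \partial_1\ }\cM,
\]
where $\partial_2$ is multiplication by $(w_{\nu i})$ and $\partial_1(u_1,\dots,u_t)=\sum u_i(\tau_i-1)$. Put $b_i=\dim\cM/\cM I^i$, with $\cM I^i=\cM$ for $i\le0$. For each $i\ge1$ there is a quotient complex
\[
\bigoplus_\nu\cM/\cM I^{i-c_\nu}\longrightarrow(\cM/\cM I^{i-1})^t\longrightarrow\cM/\cM I^i.
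\]
Its second map has image $\cM I/\cM I^i$, of dimension $b_i-1$. Since $\partial_1$ maps $(\cM I^{i-1})^t$ onto $\cM I^i$, every cycle of the quotient complex lifts to a cycle. Its middle homology is therefore a quotient of $H_1(U,\F_2)$, and
\[
\rk U\ge tb_{i-1}-(b_i-1)-\sum_\nu b_{i-c_\nu}.
\]
Multiply by $(1-z)z^{i-1}$ and sum over $i\ge1$. As $\sum_{i\ge1}(1-z)z^{i-1}b_{i-c}=z^cH_U(z)$ for $c\ge0$, the inequality follows. For finite $\cH$, take $U=1$.
\end{proof}

\begin{proposition}
\label{prop: rank}
Let $\cH$ be a Golod--Shafarevich group. There is $\rho>1$ such that, for all large $j$, every open subgroup $U\subseteq Z_j(\cH)$ satisfies $\log_2\rk U\ge\rho^j$.
\end{proposition}
\begin{proof}
Choose $0<z_1<z_2<1$ at which $\psi$ is positive. Write $Z_j=Z_j(\cH)$ and $m_j=\log_2[\cH:Z_j]$.

We claim that $Z_j$ is normally generated in $\cH$ by at most $t(m_j+1)$ elements. Join $\cH$ to $Z_j$ by a chain of $m_j$ steps of index $2$ through normal subgroups of $\cH$, and consider one step $N\supset N'$. Some normal generator $u$ of $N$ lies outside $N'$. Multiplying by $u$ where necessary, we may assume that the others lie in $N'$. Replace $u$ by $u^2$ and the $t$ commutators $[u,\tau_i]$. The new elements lie in $N'$, and modulo their normal closure $N$ has order at most $2$. They therefore normally generate $N'$. Each step adds $t$ elements, which proves the claim.

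Lift these normal generators to $Z_j(\Delta)$ and add them as relators. The resulting group $\cH/Z_j$ is finite, so Lemma \ref{lem: GS} gives
\[
t(m_j+1)z_1^j>\psi(z_1).
\]
For $U\subseteq Z_j$, the module $\F_2[U\backslash\cH]$ maps onto $\F_2[\cH/Z_j]$. Applying \eqref{eq: jennings} to $\cH/Z_j$, we obtain
\[
H_U(z_2)\ge H_{Z_j}(z_2)\ge(1+z_2^j)^{m_j}\ge2^{m_jz_2^j}.
\]
A second use of Lemma \ref{lem: GS} now gives
\[
\log_2\rk U\ge\log_2\psi(z_2)+\frac{\psi(z_1)}{t}\left(\frac{z_2}{z_1}\right)^j-1.
\]
Any $\rho$ with $1<\rho<z_2/z_1$ has the required property.
\end{proof}

We say that a pair $(K,S)$ is of \textit{Golod--Shafarevich type} if $\cG=\Gal(K^{S,2}/K)$ maps onto an open subgroup of a Golod--Shafarevich group $\cH$. The group $\cG$ is finitely generated, since its abelianization is a quotient of the finite $S$-class group. The image of $\cG_j$ is open in $\cH$ and lies in $Z_j(\cH)$. Proposition \ref{prop: rank} thus gives
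\begin{equation}
\label{eq: rank}
\log_2\rk\cG_j\ge\rho^j\qquad\text{for all large }j.
\end{equation}

\section{Towers With Many Split Places}

We next choose the bases of our towers. The parameter $r$ below will let us reach every large code length.

\begin{proposition}
\label{prop: base}
Let $\gamma_1>\e/4$ and $r_1\ge1$. For every sufficiently large odd prime power $q$ there is an integer $s$ with the following property. For each integer $1\le r\le r_1$, there is a pair $(K,S)$ over $\Fq$ of Golod--Shafarevich type with
\[
|S|=2rs\qquad\text{and}\qquad\frac{g(K)-1}{|S|}\le\frac{\gamma_1}{\log_2q}.
\]
\end{proposition}
\begin{proof}
Fix an integer $c\ge3$ and $\eta\in(0,1)$ such that
\[
\kappa:=4\,\frac{1-\eta}{1+\eta}\left(1-\frac1c\right)^c>\frac1{\gamma_1}.
\]
Let $t$ be the largest odd integer with $(1+\eta)t^{c-1}/(c-1)\le\log_2q$, and put
\[
z=\frac{c}{(c-1)t},\qquad s=\left\lfloor\frac{(1-\eta)z^{-c}}{c-1}\right\rfloor.
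\]
As $q\to\infty$ we have $t\to\infty$ and
\begin{equation}
\label{eq: ratio}
\frac{4s}{t+1}=(\kappa+o(1))\log_2q.
\end{equation}

Choose a set $B=\{b_0,\dots,b_t\}$ of $t+1$ elements of $\Fq$. Consider the maximal pro-$2$ extension of $\overline{\F}_q(x)$ unramified outside $B$. By Grothendieck's theorem \cite[Expos\'e XIII, Corollaire 2.12]{sga}, its Galois group $\Delta$ is generated by inertia generators $\tau_0,\dots,\tau_t$ at the points of $B$, subject only to $\tau_0\cdots\tau_t=1$. Thus $\Delta$ is free on $\tau_1,\dots,\tau_t$. The extension is Galois over $\Fq(x)$ with group $\Delta\rtimes\overline{\langle\varphi\rangle}$, where $\varphi$ is a Frobenius element at $\infty$. Since $b_i$ is rational, $\varphi\tau_i\varphi^{-1}$ is conjugate in $\Delta$ to an odd power of $\tau_i$.

Dividing by the normal closure of $\varphi$ and of all the $\tau_i^2$ leaves the quotient $\cH^0$ of $\Delta$ by the $2t+1$ relators
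\[
\tau_i^2\quad(0\le i\le t),\qquad\tau_i^{-1}\varphi\tau_i\varphi^{-1}\quad(1\le i\le t).
\]
All of them lie in $Z_2(\Delta)$. The group $\cH^0$ belongs to the maximal pro-$2$ extension of $\Fq(x)$ that is unramified outside $B$, has ramification indices at most $2$, and is completely split at $\infty$. For each $a\in\Fq\setminus B$, choose a Frobenius element $\varphi_a\in\cH^0$ at $x=a$.

Among the $\binom qr$ monic polynomials of degree $r$ with $r$ distinct roots in $\Fq$, at least $\binom qr/q^{r-1}\ge q/(2\cdot r!)$ differ only in their constant terms. Hence there is a polynomial $\phi$ of degree $r$ such that $\phi(u)=a$ has $r$ distinct solutions in $\Fq$ for at least $q/(2\cdot r!)$ values $a$. Discard the values in $B$. Sort the others by the coset $\varphi_aZ_c(\cH^0)$ and by the quadratic character of $\prod_i(a-b_i)$.

For $\Delta$, the left side of \eqref{eq: jennings} is the geometric series with coefficients $t^i$. Taking logarithms shows that $\dim Z_i(\Delta)/Z_{i+1}(\Delta)=(1+o(1))t^i/i$ for fixed $i$. Therefore
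\[
[\cH^0:Z_c(\cH^0)]\le2^{(1+o(1))t^{c-1}/(c-1)}\le q^{1/(1+\eta)+o(1)}.
\]
Since $s$ and $t$ are $q^{o(1)}$, some class contains a set $A$ of $s$ values. Fix $a_0\in A$, and let $\cH$ be the quotient of $\cH^0$ by all $\varphi_a$ with $a\in A$. To present $\cH$, add one relator lifting $\varphi_{a_0}$, and $s-1$ relators in $Z_c(\Delta)$ lifting the elements $\varphi_{a_0}^{-1}\varphi_a$. For large $q$,
\[
\psi(z)=tz-1-z-(2t+1)z^2-(s-1)z^c\ge\frac{\eta}{c-1}-O(1/t)>0.
\]
So $\cH$ is a Golod--Shafarevich group. The corresponding extension $\Omega/\Fq(x)$ is infinite, and $A$ splits completely in it.

Choose $\beta\in\Fq^*$ so that $\beta\prod_i(a-b_i)$ is a square for all $a\in A$, and define
\[
K=\Fq(u,y),\qquad x=\phi(u),\qquad y^2=\beta\prod_{i=0}^t(x-b_i).
\]
The places of $A$ split completely in $K$. Let $S$ be the set of places above them. Each $b_i$ ramifies in $\Fq(x,y)$, so $\Omega K/K$ is unramified by Abhyankar's lemma. Hence $\Omega K\subseteq K^{S,2}$. Since $\Gal(\Omega K/K)$ is an open subgroup of $\cH$, the pair $(K,S)$ is of Golod--Shafarevich type.

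A rational function field has no proper unramified extension with the same constants, so $K\ne\Fq(u)$. It follows that $|S|=2rs$ and $g(K)\le r(t+1)/2$. Now \eqref{eq: ratio} gives the bound on the genus.
\end{proof}

\section{Fast Codes For The Hamming Case}

We run the algorithm of Section 3 only up to a very low level of the tower, and make the rest of the climb in a single multiquadratic step.

\begin{theorem}
\label{thm: fast}
Fix an odd $q$ and a pair $(K,S)$ over $\Fq$ of Golod--Shafarevich type. Put $\gamma_0=(g(K)-1)/|S|$. There is a constant $C$ with the following property. For all large $N=|S|2^i$, and all $k\ge1$ and $n<N$ with
\[
d_0:=n-k-\gamma_0N-\frac{CN}{\log N}>0,
\]
there is an $[n,k,d_0]_q$ code for which deterministic algorithms given $N$, $n$ and $k$ compute any entry of a generator matrix in time $\exp((\log\log N)^C)$, encode in time $N\exp((\log\log N)^C)$, and correct fewer than $d_0/2$ errors in time $N^C$.
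\end{theorem}
\begin{proof}
Let $\cG=\Gal(K^{S,2}/K)$, and let $F_j$ be the fixed field of $\cG_j$. By Remark \ref{rmk: closed},
\[
\Sel(F_j,S_{F_j})\cong\operatorname{Hom}(\cG_j,\{\pm1\}),
\]
a space of dimension $\rk\cG_j$. Its elements invariant under $\Gal(F_j/K)$ are the characters of $\cG_j/\cG_{j+1}$. Their square roots therefore generate $F_{j+1}$ over $F_j$.

This description is effective. We find $\Gal(F_j/K)$ by factoring the defining polynomial of $F_j$ over $F_j$ and keeping the automorphisms that fix $K$. We find the invariant classes by Proposition \ref{prop: selmer} and Corollary \ref{cor: test}(b). We then adjoin the square roots of a basis one at a time, using Lemma \ref{lem: size} after each. As in the proof of Theorem \ref{thm: towers}, we obtain $F_j$ and a basis of $\Sel(F_j,S_{F_j})$ in time polynomial in $[F_j:K]$.

Stop at the first $j$ with $\rk\cG_j\ge i$, and put $F=F_j$ and $M=[F:K]$. By \eqref{eq: rank} we have $j=O(\log\log i)$. Then \eqref{eq: index} gives
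\begin{equation}
\label{eq: M}
\log_2M\le(\log i)^{O(1)}\le(\log\log N)^{O(1)}.
\end{equation}
In the other direction, Schreier's bound gives $i\le\rk\cG_j\le M\rk\cG$. Thus $a=i-\log_2M$ is a positive integer for large $i$, and $2^a=N/(|S|M)=O(N/\log N)$.

Let $f_1,\dots,f_a$ be the first $a$ members of our basis of $\Sel(F,S_F)$. Write $\dv f_\mu=2D_\mu$ and $\theta_\mu^2=f_\mu$, and put $E=F(\theta_1,\dots,\theta_a)$. The extension $E/F$ is unramified of degree $2^a$, and $S_E$ consists of $N$ rational places. For $\chi\in\{0,1\}^a$, put
\[
\theta_\chi=\prod_\mu\theta_\mu^{\chi_\mu},\qquad D_\chi=\sum_\mu\chi_\mu D_\mu.
\]
The $\theta_\chi$ form a basis of $E$ over $F$. Each $D_\chi$ has degree zero and pulls back to $\dv\theta_\chi$.

We now define the code. Let $b=\lceil k/2^a\rceil$. Fix $P_0\in S_F$, put $G=(b+g(F)-1)P_0$, and let $G_E$ be its pullback to $E$. For each $\chi$, the space $\cL(G+D_\chi)$ has dimension at least $b$. Let $w_{\chi,1},\dots,w_{\chi,b}$ be the first $b$ members of the basis returned by Theorem \ref{thm: toolkit}. The $2^ab$ functions $\theta_\chi w_{\chi,\nu}$ lie in $\cL(G_E)$ and are linearly independent over $\Fq$.

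For each $P\in S_F$, fix a uniformizer $\pi_P$, and choose $\alpha_{P,\mu}\in\Fq^*$ with
\[
\alpha_{P,\mu}^2=\bigl(f_\mu\pi_P^{-2v_P(D_\mu)}\bigr)(P).
\]
By Hensel's lemma, the places of $E$ above $P$ can be labelled $Q_{P,\xi}$, for $\xi\in\{0,1\}^a$, so that $\theta_\mu\pi_P^{-v_P(D_\mu)}$ takes the value $(-1)^{\xi_\mu}\alpha_{P,\mu}$ at $Q_{P,\xi}$. We evaluate $w\in\cL(G_E)$ at this place by $w\mapsto(\pi_P^{v_P(G)}w)(Q_{P,\xi})$. For $w=\theta_\chi w_{\chi,\nu}$ the result is
\begin{equation}
\label{eq: entry}
(-1)^{\xi\cdot\chi}\,A_\chi(\nu,P),\qquad\text{where}\quad A_\chi(\nu,P)=\Bigl(\prod_\mu\alpha_{P,\mu}^{\chi_\mu}\Bigr)\bigl(\pi_P^{v_P(G+D_\chi)}w_{\chi,\nu}\bigr)(P).
\end{equation}
The generator matrix has the entries \eqref{eq: entry}. Its rows are the first $k$ pairs $(\chi,\nu)$ and its columns are the first $n$ pairs $(P,\xi)$, in lexicographic order.

A nonzero $w\in\cL(G_E)$ evaluates to zero only at places in the effective divisor $\dv w+G_E$. Since $g(F)-1=M(g(K)-1)$, the number of these places is at most
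\[
\deg G_E=2^a(b+g(F)-1)\le k+2^a+\gamma_0N.
\]
For a suitable $C$ this is at most $n-d_0$. So the rows are independent, and the code has distance at least $d_0$.

It remains to bound the running times. We have $a\le i=O(M)$ and $b\le|S|M$. For a given $\chi$, the whole $b\times|S|M$ matrix $A_\chi$ can thus be computed inside $F$ in time $M^{O(1)}$. By \eqref{eq: M} and \eqref{eq: entry}, this proves the claim about entries.

To encode a message $(m_{\chi,\nu})$, pad it with zeros to length $2^ab$. First compute
\[
y_{\chi,P}=\sum_\nu m_{\chi,\nu}A_\chi(\nu,P)
\]
for all $\chi$ and $P$, in time $2^aM^{O(1)}$. The coordinate $(P,\xi)$ of the codeword is $\sum_\chi(-1)^{\xi\cdot\chi}y_{\chi,P}$. For each $P$ this is one Walsh--Hadamard transform, which takes $O(a2^a)$ operations. The total time is $NM^{O(1)}$, as required.

Finally, $a$ applications of Lemma \ref{lem: size} give a presentation of $E$ in time $N^{O(1)}$. Replacing $G_E$ by an equivalent divisor that avoids the evaluation places only rescales the coordinates. Our code is then a subcode of an algebraic geometry code on $E$ of designed distance $n-\deg G_E\ge d_0$, and one rational place is unused because $n<N$. Majority coset decoding \cite{feng,duursma} corrects such a code up to half its designed distance in polynomial time. It needs only bases of Riemann--Roch spaces and their values, which Theorem \ref{thm: toolkit} supplies.
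\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: codes}]
Choose $\gamma_1>\e/4$ and an integer $r_0$ with $(1+1/r_0)\gamma_1<\gamma$. Apply Proposition \ref{prop: base} with $r_1=2r_0$. The resulting pairs $(K,S)$ are finite in number and depend only on $q$ and $\gamma$, so we build them into the algorithms. Given a large $n$, choose $i$ with $r_0\le n/(2s2^i)<2r_0$, and let $r=\lfloor n/(2s2^i)\rfloor+1$. Then $r\le2r_0$, and $N=2rs2^i$ satisfies $n<N\le(1+1/r_0)n$. Apply Theorem \ref{thm: fast} to the pair with $|S|=2rs$. For large $n$,
\[
\gamma_0N+\frac{CN}{\log N}\le\frac{(1+1/r_0)\gamma_1n}{\log_2q}+o(n)\le\frac{\gamma n}{\log_2q}.
\]
Hence $d_0\ge d^*$, and the running times follow after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: GV}]
Apply Theorem \ref{thm: codes} with $\gamma=0.69$ and $k=\lfloor n-d-\gamma n/\log_2q\rfloor$. Let $H_2$ be the binary entropy function. Since $V(n,d-1)\ge\binom n{d-1}(q-1)^{d-1}$, we have
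\[
q^k\cdot\frac{V(n,d-1)}{q^n}\ge2^{(H_2(\delta)-0.69-o(1))n}\left(1-\frac1q\right)^n.
\]
On $[0.2,0.8]$ we have $H_2(\delta)>0.7219$, and $1-1/q>2^{-0.001}$ for large $q$. The right side therefore exceeds $2^{0.03n}$ for large $n$.
\end{proof}

\begin{remark}
\label{rmk: example}
Over $\F_{71^2}$, Theorem \ref{thm: fast} gives codes of length $104\cdot2^i-1$, relative distance at least $1/2$ and rate tending to $1/2-1/13>0.423$. The GV rate at this distance is less than $0.419$.
\end{remark}

For this example, follow the proof of Proposition \ref{prop: base} with $t=19$. Let $B$ consist of $20$ elements of $\F_{71}$, and let $A$ consist of the other $51$. The fixed field of $Z_2(\cH^0)$ is generated by the square roots of the functions $(x-b_i)/(x-b_0)$. Every element of $\F_{71}$ is a square in $\F_{71^2}$, so $\varphi_a\in Z_2(\cH^0)$ for all $a\in A$. Thus $\cH$ has $39+51$ relators in $Z_2(\Delta)$, and $\psi(z)=19z-1-90z^2$ is positive at $z=19/180$. The curve $y^2=\prod_i(x-b_i)$ has genus $9$ and has $104$ rational places above $A\cup\{\infty\}$. This gives $\gamma_0=1/13$.

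\section{Concluding Remarks}

Waite and Aydin argued that an exponential gain over the GV bound in Hamming space has to come from large-scale structure. Over every large prime field, class field towers provide such structure, and it can be computed quickly. The generator matrix \eqref{eq: entry} is a block diagonal matrix with blocks of order $\exp((\log\log n)^{O(1)})$, followed by Walsh--Hadamard transforms. All the blocks come from one small curve.

Our results do not improve the GV bound over small prime fields, or at relative distances with $H_2(\delta)\le\e/4$. Three questions about the construction remain.

\begin{enumerate}
\item Polylogarithmic Entries: Is there a tower with enough split places to beat the GV bound whose group has open subgroups $U$ of arbitrarily large index with $\rk U\ge[\cG:U]^\beta$, for a fixed $\beta>0$? If such subgroups can also be found efficiently, the overhead in Theorem \ref{thm: fast} becomes a power of $\log N$ for infinitely many $N$.
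\item Fast Decoding: Can these codes be decoded up to half their designed distance in time $n^{1+o(1)}$?
\item Large Characteristic: Does Theorem \ref{thm: towers} hold with a running time polynomial in $|S|$ and $\log q$ in place of $q$, if randomness is allowed?
\end{enumerate}

\end{document}
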